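# Who Wins the Undecided-State Dynamics below √n?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Undecided-State Dynamics in the synchronous gossip model on the complete graph, started from $n$ colored agents in communities of sizes $c_1\ge\dots\ge c_k$. A community much smaller than $\sqrt n$ is likely to vanish in the first round, even if it is the plurality. We ask which color wins in this range.

If $c_1\le n^{1/2-1/\log\log n}$, each color wins with probability asymptotically proportional to the *square* of its size. Given that consensus is reached, the plurality therefore wins with probability $(1+o(1))/\mathsf{md}(\mathbf c)$. Here $\mathsf{md}$ is the monochromatic distance, which was introduced to measure the convergence time.

As $c_1$ approaches $\sqrt n$, the law of the winner undergoes infinitely many phase transitions. For communities of comparable sizes, the exponent $2$ jumps to $4$, then to $6$, and so on. We locate each jump.

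Finally, suppose that the other communities have sizes between $n^{\varepsilon}$ and $n^{1/2-\varepsilon}$. The winning probability of the plurality then goes from $o(1)$ to $1-o(1)$ at a sharp threshold of order $\sqrt{n\log n/2^{\log^* n}}$.

**Keywords.** Gossip Algorithms, Plurality Consensus, Monochromatic Distance, Branching Processes.

## 1 Introduction

In the *Undecided-State Dynamics* [2, 16], each of $n$ agents either holds one of $k$ colors or is undecided. In every round, each agent looks at a random agent. A colored agent that sees a different color becomes undecided, and an undecided agent adopts the color it sees. Initially all agents are colored, and the color communities have sizes $c_1\ge\dots\ge c_k\ge1$. A color *wins* if all agents eventually hold it.

Becchetti, Clementi, Natale, Pasquale and Silvestri [6] showed that the speed of this process is governed by the *monochromatic distance*

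$$\mathsf{md}(\mathbf c)=\sum_{i}(c_i/c_1)^2 .$$

If $k=O((n/\log n)^{1/3})$ and $c_1\ge(1+\alpha)c_2$ for a constant $\alpha>0$, then with high probability the plurality wins within $O(\mathsf{md}(\mathbf c)\log n)$ rounds. They also observed that a community of size $o(\sqrt n)$ is unlikely to survive the first round, and they set this range aside.

In that range the dynamics typically still elects a color, but a random one. *What is its distribution, and how large must the plurality be for the outcome to stop being random?*

**Our contributions.** The answers involve a scale $h_n=\log n/(\log\log n)^{1+o(1)}$, defined in Section 2.1. We measure how far the plurality lies below $\sqrt n$ by its *depth* $u$, given by

$$c_1=\sqrt n\;e^{-u h_n/2}.$$

Below, $\varepsilon>0$ is any constant.

*The square law* (Theorem 12). Let $u\ge\log2+\varepsilon$, which holds if $c_1\le n^{1/2-1/\log\log n}$. For every such configuration and every color $i$,

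$$\mathbf P(i\text{ wins}\mid\text{some color wins})=(1+o(1))\,\frac{c_i^2}{\sum_l c_l^2}.$$

The error is multiplicative, although every one of these probabilities may be polynomially small. For the plurality the right-hand side is $(1+o(1))/\mathsf{md}(\mathbf c)$.

*The staircase* (Theorem 13). The constant $\log 2$ is optimal. Fix $j\ge2$, and let the communities have comparable sizes; polylogarithmic ratios suffice. If

$$\log\tfrac{j+1}{j}+\varepsilon\le u\le\log\tfrac{j}{j-1}-\varepsilon,$$

then color $i$ wins with probability $(1+o(1))\,c_i^{2j}/\sum_l c_l^{2j}$. Thus a color twice as large as another is $4$ times as likely to win at large depth. As the depth decreases, this factor jumps to $16$, then to $64$, and so on.

*The smallest winning plurality* (Theorem 14). Let the rivals have sizes between $n^\varepsilon$ and $n^{1/2-\varepsilon}$. There is an explicit threshold

$$c^*=\Theta\Big(\sqrt{n\log n\,/\,2^{\log^* n}}\Big)$$

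such that the plurality wins with probability $o(1)$ if $c_1\le(1-\varepsilon)c^*$, and with probability $1-o(1)$ if $c_1\ge(1+\varepsilon)c^*$.

In particular, surviving the first round is not enough. Take $c_1\approx\sqrt n\,(\log n)^{1/4}$ and rivals of size $n^{1/100}$. After one round the plurality typically has about $\sqrt{\log n}$ agents, and every rival has at most one. The plurality still loses with probability $1-o(1)$.

These results come from one reduction (Lemma 7 and Theorem 8). Whenever $c_2\le\sqrt n/\log^8n$, the winner is asymptotically distributed as the index of the largest of $k$ independent compound Poisson variables.

**Motivations and comparison to previous work.** The law of the winner describes what a consensus protocol computes when its outcome is random. In the voter model on the complete graph, a color wins with probability proportional to its size [15]. For majority-type rules with two opinions, Becker and Panagiotou [7] express the winning probability through a Gaussian distribution function. Our square law shows that one extra state turns sampling by size into sampling by squared size, provided that all communities are small.

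For the Undecided-State Dynamics, the synchronous two-color case is analyzed in [8], and the population-protocol version with many colors in [1]. The closest work is by Cooper, Mallmann-Trenn, Radzik, Shimizu and Shiraga [9]. For every $k$, they prove that with high probability the synchronous process either becomes entirely undecided in the first round or reaches consensus within $\widetilde O(\min\{k,\sqrt n\})$ rounds. That theorem does not identify the winning color. To our knowledge, its distribution in our range has not been studied.

Several of our tools have precedents. Lemma 1(a) is a weak form of the plurality drift of [6]. Showing that a trailing color cannot recover is a standard step [9, 13]; we need a version with a vanishing relative gap and a superpolynomially small error. Branching approximations of early growth are classical [4], and early growth also decides other competitions [10]. The study of martingale limits through their functional equation goes back to Harris [14], and our tail estimates use ordinary exponential tilting. Iterated logarithms arise for a related reason in the largest neighborhoods of sparse random graphs [11, 12].

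## 2 Preliminaries

**The dynamics.** In each round, every agent samples an agent independently and uniformly, possibly itself. This is the convention of [9] and of the expectation formulas in [6]. All agents then update simultaneously.

| own state \ sampled state | undecided | color $i$ | color $l\ne i$ |
|---|---|---|---|
| undecided | undecided | $i$ | $l$ |
| color $i$ | $i$ | $i$ | undecided |

A color is *alive* if some agent holds it. Dead colors never return. If exactly one color is alive, it wins almost surely.

### 2.1 Basic definitions

**Basic notation.** Logarithms are natural, and $\log^* N$ is the number of logarithms needed to bring $N$ to at most $1$. We assume that $k\ge2$ and that $n$ is large. We put

$$L=\log n,\qquad \eta=L^{-3},\qquad K=\sqrt n/L^{7}.$$

An event holds *a.a.s.* if its probability is $1-o(1)$. It holds *w.o.p.* (with overwhelming probability) if its probability is $1-n^{-\omega(1)}$. Error terms are uniform over the colors and configurations that satisfy the stated hypotheses.

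For the initial configuration, let $R(\mathbf c)=n/c_1$ as in [6], and let

$$\lambda_i=\frac{c_i^2}{n},\qquad N=\sum_i\lambda_i=c_1\,\frac{\mathsf{md}(\mathbf c)}{R(\mathbf c)}.$$

Note that $1\le N\le c_1$.

In a generic configuration, $x_i$ is the size of color $i$, $M=\max_i x_i$, $D=\sum_i x_i$ and $q=n-D$. A *leader* is a color $\ell$ with $x_\ell=M$. Primes denote values after one more round. Each $X_i'$ is a sum of independent Bernoulli variables, and

$$\mu_i:=\mathbf E X_i'=\frac{x_i(x_i+2q)}n,\qquad \mathbf EQ'=\frac{q^2+D^2-\sum_i x_i^2}{n}.\tag{1}$$

**The branching process.** Let $Z_t$ be the Galton–Watson process with $Z_0=1$ and offspring law $1+\mathrm{Poisson}(1)$. The limit $W=\lim_t 2^{-t}Z_t$ exists, is almost surely positive, and has mean $1$ and variance $1/2$ [3, Ch. I]. We write $W^{(a)}$ for a sum of $a$ independent copies of $W$.

Let $\psi(s)=\log\mathbf Ee^{sW}$. Conditioning on the first generation gives

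$$\psi(2s)=\psi(s)+e^{\psi(s)}-1.\tag{2}$$

The same recursion shows by induction on $t$ that $\log\mathbf E\exp(s2^{-t}Z_t)\le s+s^2$ for $0\le s\le0.4$. By Fatou's lemma and (2), $\psi$ is finite everywhere.

For $N>1$, define $s(N)>0$, $h(N)$ and $m(N)$ by

$$s\psi'(s)-\psi(s)=\log N,\qquad h=\psi(s),\qquad m=\psi'(s).\tag{3}$$

Lemma 9 shows that these are well-defined increasing functions of $N$. Finally, set

$$h_n=h(\sqrt n),\qquad u=\frac{\log(1/\lambda_1)}{h_n}.$$

## 3 Analysis of the Undecided-State Dynamics

### 3.1 The process at a glance

**First round: *The sowing.*** Only the agents that sample their own color stay colored. We call them *seeds*. Color $i$ has about $\mathrm{Poisson}(\lambda_i)$ seeds.

**First phase: *The race.*** Almost every agent is now undecided. A colored agent keeps its color and recruits about $\mathrm{Poisson}(1)$ agents per round. After $t$ rounds, a color with $a$ seeds has size about $2^tW^{(a)}$.

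**Second phase: *No comeback.*** Once the leader has polynomial size, a relative lead of $\eta$ is decisive.

Extra seeds are rare, but they make a record value of $W^{(a)}$ much more likely. Section 4 finds the number $j$ of seeds that best balances these two effects. Color $i$ has $j$ seeds with probability roughly proportional to $c_i^{2j}$, which explains the even exponents.

### 3.2 General bounds

Call a configuration *regular* if at most $K$ colors are alive, $M\ge n^{1/10}$, and $M+2q\ge n/2$. In a regular configuration, $\mu_\ell\ge M/2$.

**Lemma 1 (Growth).**

(a) *From any configuration, $M'+2Q'\ge n/2$ w.o.p.*

(b) *From a regular configuration, w.o.p. the next one is regular and $M'\ge\min\{1.4M,\ n/(20K)\}$.*

*Proof.* (a) By (1) and $\sum_i x_i^2\le MD$,

$$n\,\mathbf E[X_\ell'+2Q']\ge M^2+2Mq+2q^2+2D^2-2MD=(M+q-D)^2+n^2 .$$

The variable $X'_\ell+2Q'$ is a sum of $n$ independent terms in $[0,2]$, so Hoeffding's inequality applies.

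(b) If $q\ge3n/4$, then $\mu_\ell\ge1.5M$, and the Chernoff bound gives $M'\ge1.4M$ w.o.p.

Otherwise $D>n/4$. By regularity, $q\ge n/8$ or $M\ge n/4$. In both cases $\mathbf ED'\ge(M^2+2qD)/n\ge n/16$. So w.o.p. $D'\ge n/20$, and then $M'\ge n/(20K)$. Regularity of the next configuration follows from these bounds and (a). ∎

The next lemma compares a color with the current leader. We write $\|Y\|_r=(\mathbf E|Y|^r)^{1/r}$.

**Lemma 2 (Ratios).** *In a regular configuration, for every color $i$ and every integer $r\ge1$,*

$$\Big\|1+\frac{X_i'}{M'+2r}\Big\|_r\le\Big(1+\frac{x_i}{M+2r}\Big)\Big(1+\frac{4r}M\Big).\tag{4}$$

*If $x_i<M$, then also*

$$\mathbf E\,\frac{X_i'}{M'+1}\le\frac{x_i}{M+1}\,\exp\Big(-\frac{M-x_i}{2n}+\frac5M\Big).\tag{5}$$

*Proof.* We have $M'\ge X'_\ell$. By Cauchy–Schwarz and Lemma 15 in the Appendix,

$$\Big\|\frac{X_i'}{M'+2r}\Big\|_r\le\|X_i'\|_{2r}\,\Big\|\frac1{X'_\ell+2r}\Big\|_{2r}\le\frac{\mu_i+2r}{\mu_\ell}\le\frac{x_i}M+\frac{4r}M .$$

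Since $\frac{x_i}{M}=\frac{x_i}{M+2r}(1+\frac{2r}M)$, the triangle inequality gives (4).

For (5), write $X_i'$ as a sum of indicators over the agents. Given that a particular agent takes color $i$, the variable $X'_\ell$ is a sum of independent Bernoulli variables with mean at least $\mu_\ell-1$. By Lemma 15,

$$\mathbf E\frac{X_i'}{M'+1}\le\frac{\mu_i}{\mu_\ell-1}=\frac{x_i}{M}\Big(1-\frac{M-x_i}{M+2q}\Big)\frac{\mu_\ell}{\mu_\ell-1}.$$

Now use $M+2q\le2n$ and $\mu_\ell/(\mu_\ell-1)\le1+4/M$. ∎

### 3.3 First round: *The sowing*

Let $A_i$ be the number of seeds of color $i$. The variables $A_i\sim\mathrm{Bin}(c_i,c_i/n)$ are independent, and

$$\mathbf P(A_i\ge a)\le\lambda_i^a/a!\,.\tag{6}$$

**Lemma 3.** *Let $c_2\le\sqrt n/L^8$. Then w.o.p. $\sum_{i\ge2}A_i\le K/2$, and $A_i\le L$ for all $i\ge2$. If also $c_1=o(n)$, then $\mathbf A=(A_i)_i$ is within total variation distance $o(1)$ of a vector of independent $\mathrm{Poisson}(\lambda_i)$ variables.*

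*Proof.* We have $\sum_{i\ge2}\lambda_i\le c_2\le K/L$ and $\lambda_2\le L^{-16}$. The first claim follows from the Chernoff bound and (6). By Fact A in the Appendix, the total variation distance is at most

$$\frac{c_1}n+\sum_{i\ge2}\frac{\lambda_ic_i}n\le \frac{c_1}n+\lambda_2=o(1).\qquad ∎$$

### 3.4 First phase: *The race*

In this subsection we condition on a seed vector $\mathbf A=\mathbf a$ with $1\le\sum_i a_i\le K$. Let $T=\lfloor\frac15\log_2n\rfloor$. Let $Y_i$ be $2^{-T}$ times the size of color $i$ after round $T+1$.

**Lemma 4 (Sandwich).** *The dynamics can be coupled with triples $(U_i,V_i,S_i)$, independent for different $i$, such that $S_i$ is distributed as $W^{(a_i)}$ and the following hold.*

(a) *W.o.p., for all $i$,*
$$U_i\le Y_i\le V_i\qquad\text{and}\qquad(1-\eta)U_i-\eta^2\le S_i\le(1+\eta)V_i+\eta^2 .$$

(b) *For each $i$, $\mathbf P\big(U_i<(1-\eta)V_i\mid V_1,\dots,V_k\big)=o(1)$, uniformly in the conditioning.*

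*Proof.* Let $\delta=n^{-1/4}$. We build a *large forest* with $a_i$ roots of color $i$. Every vertex independently has two kinds of children:

- one *copy*, whose edge has a uniform label in $[0,1]$;
- one *recruit* for each point of a unit-rate Poisson process on $[0,1+\delta]$, whose edge is labeled by that point.

The *middle forest* consists of the vertices reachable from the roots through copy edges and through recruit edges with label at most $1$. The *small forest* uses only copy edges with label above $\delta$ and recruit edges with label at most $1-\delta$.

Let $2^TU_i$ and $2^TV_i$ count the vertices of color $i$ in generation $T$ of the small and the large forest. The middle forest has offspring law $1+\mathrm{Poisson}(1)$. Let $S_i$ be its martingale limit for color $i$.

By the Chernoff bound, a generation of size $z$ in the large forest is w.o.p. followed by one of size at most $2.1\max\{z,\sqrt n\}$. So w.o.p. generations $0,\dots,T$ have size at most $2.1^T\sqrt n\le n^{0.72}\le\delta n/2$.

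We now identify the colored agents after round $t+1$ with vertices in generation $t$ of the large forest, preserving colors. We maintain the property that these vertices include generation $t$ of the small forest. For $t=0$, the seeds are the roots. Suppose that the identification is made for some $t<T$ and that $D\le\delta n/2$. The next round is generated as follows.

- An agent of color $i$ keeps its color exactly when its copy edge has label above $(D-x_i)/n$. It is then identified with its copy. Note that $(D-x_i)/n\le\delta$.
- Extend the Poisson process of each colored agent to $[0,\infty)$, and give each undecided agent a fresh one. The owners of the first $q$ points of the superposition are independent uniform agents. Use them as the samples of the $q$ undecided agents.

This is a correct round of the dynamics. Since $(1-\delta/2)n\le q\le n$, the $q$-th point lies in $[1-\delta,1+\delta]$ with probability $1-e^{-\Omega(\sqrt n)}$. In that case we identify each newly colored agent with the recruit given by its point, and the property is maintained. After any failure, and after round $T+1$, the dynamics uses fresh randomness. This proves that $U_i\le Y_i\le V_i$ w.o.p.

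Suppose that color $i$ has $z$ vertices in generation $T$ of the middle forest. Then $2^TU_i\le z\le2^TV_i$, and $2^TS_i$ is conditionally distributed as $W^{(z)}$. For small $\theta$ we have $\mathbf Ee^{\pm\theta(W-1)}\le e^{\theta^2}$. Taking $\theta=\eta$ gives

$$\mathbf P\big(|W^{(z)}-z|>\eta z+n^{1/10}\big)\le2e^{-\eta n^{1/10}} .$$

Since $2^{-T}n^{1/10}\le\eta^2$, part (a) follows.

Finally, condition on the large forest without its labels. Each edge is unusable for the small forest with probability at most $2\delta$. So the conditional mean of $V_i-U_i$ is at most $2\delta TV_i$. By Markov's inequality, the probability in (b) is at most $2\delta T/\eta=o(1)$. ∎

**Lemma 5 (No close finish).** *Suppose that $a_i\le L$ for all $i\ge2$. Then a.a.s. $\max_iS_i\ge2\eta$, and all colors but one satisfy $S_l\le(1-10\eta)\max_iS_i$.*

*Proof.* The first claim holds because $W>0$ almost surely.

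If $a_1>L^4$, then a.a.s. $S_1\ge L^4/2$ by Chebyshev's inequality. Also $\mathbf P(S_i\ge L^2)\le e^{L\psi(1)-L^2}$ for $i\ge2$, which settles this case. So assume that $a_i\le L^4$ for all $i$.

We claim that, uniformly for $1\le a\le3L^4$ and $y\ge0$,

$$\mathbf P\big(W^{(a)}>(1+20\eta)y\big)\ge(1-o(1))\,\mathbf P\big(W^{(a)}\ge y\big)-O(n^{-4}).\tag{7}$$

First let $L^4\le a\le3L^4$, and put $w=(y-a)/\sqrt{a/2}$. By Fact B, the tail of $W^{(a)}$ is asymptotic to the Gaussian tail $\bar\Phi(w)$, uniformly for $w\le4\sqrt L$.

- If $w>3\sqrt L$, then $\mathbf P(W^{(a)}\ge y)\le n^{-4}$, and (7) is trivial.
- If $w\le3\sqrt L$, then $y\le2a$. Multiplying $y$ by $1+20\eta$ increases $w$ by $O(\eta\sqrt a)=O(1/L)$. This changes $\bar\Phi(w)$ by a factor $1-O(L^{-1/2})$, which gives (7).

For $a<L^4$, run the branching process from $a$ individuals until the first generation $\sigma$ whose size $z$ is at least $L^4$. The size increases in each generation with probability above $1/2$, so $\mathbf E\sigma\le2L^4$. Hence

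$$\mathbf P(z>3L^4)\le2L^4\,\mathbf P\big(\mathrm{Poisson}(L^4)>2L^4\big)=n^{-\omega(1)}.$$

Given $\sigma$ and $z$, the limit is distributed as $2^{-\sigma}W^{(z)}$. So (7) follows from the previous case.

Now apply (7) to each color $i$ with $a_i\ge1$, taking for $y$ the independent variable $y_i=\max_{l\ne i}S_l$. Summing over these colors,

$$\sum_i\mathbf P\big(S_i>(1+20\eta)y_i\big)\ge(1-o(1))\sum_i\mathbf P(S_i\ge y_i)-O(n^{-3})\ge1-o(1).$$

The events on the left are disjoint, and each of them implies the second claim. ∎

### 3.5 Second phase: *No comeback*

**Lemma 6.** *Start from a regular configuration, and let $t^*=\lceil3L\rceil+\lceil KL^5\rceil$. W.o.p., after $t^*$ rounds some color is alive, and every color that started with $x_i\le(1-\eta)M$ is dead.*

*Proof.* Let $b_t=\min\{1.4^tn^{1/10},\,n/(20K)\}$. Let $G_t$ be the event that, at every time $t'\le t$, the configuration is regular and $M_{t'}\ge b_{t'}$. By Lemma 1, $G_{t^*}$ holds w.o.p. Since $b_t=n/(20K)$ for $t\ge3L$,

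$$\sum_{t<t^*}\frac1{b_t}=O\Big(\frac{L}{n^{1/10}}+\frac{K^2L^5}{n}\Big)=O(L^{-9}).$$

Fix a color with $x_i\le(1-\eta)M$, and let $X_t$ be its size at time $t$.

*The color stays behind.* Put $r=\lceil L^5\rceil$ and $\rho_t=X_t/(M_t+2r)$. By (4),

$$\mathbf 1_{G_t}\,(1+\rho_t)^r\exp\Big(-4r^2\sum_{t'<t}1/b_{t'}\Big)$$

is a nonnegative supermartingale. The probability that it ever exceeds $(1+\eta/10)^r$ times its initial value is at most $(1+\eta/10)^{-r}=e^{-\Omega(L^2)}$. So w.o.p., for all $t\le t^*$,

$$1+\rho_t\le(2-\eta)(1+\eta/10)\big(1+O(L^{-4})\big)\le2-0.7\eta .$$

As $r/M_t=o(\eta)$, this gives $X_t\le(1-\eta/2)M_t$.

*The color dies.* Let $G_t'$ be the event that $G_t$ holds and that this last inequality holds up to time $t$. On $G_t'$, for $t\ge3L$, the exponent in (5) is at most

$$-\frac{\eta}{80K}+\frac{100K}n\le-\frac{\eta}{100K}.$$

Iterating (5) over the last $\lceil KL^5\rceil$ rounds gives

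$$\mathbf E\Big[\mathbf 1_{G'_{t^*}}\frac{X_{t^*}}{M_{t^*}+1}\Big]\le e^{-L^2/100}.$$

The ratio is at least $1/(n+1)$ if the color is alive. So the color is dead w.o.p., and a union bound over the colors completes the proof. ∎

We now join the two phases. Part (b) below is what allows multiplicative estimates of small winning probabilities.

**Lemma 7.** *Condition on a seed vector $\mathbf a$ with $1\le\sum_ia_i\le K$, and use the coupling of Lemma 4.*

(a) *If $a_i\le L$ for all $i\ge2$, then a.a.s. the color with the largest $S_i$ wins.*

(b) *For every color $i$ and every $y\in[2,L]$,*
$$\mathbf P(i\text{ wins})\le2\,\mathbf P(S_i\ge y-1)+2\exp\Big(-\frac12\sum_l\mathbf P(S_l\ge y)\Big)+n^{-\omega(1)}.$$

*Proof.* (a) Let $i$ and $i'$ be the colors with the largest and second largest values of $V$. By Lemma 4(b), a.a.s. $U_i\ge(1-\eta)V_i$ and $U_{i'}\ge(1-\eta)V_{i'}$. Assume this, together with the conclusions of Lemmas 4(a) and 5.

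Then $V_i\ge\eta$, so $\eta^2\le\eta V_i$. It follows that

$$\max_lS_l\le(1+2\eta)V_i,\qquad S_i\ge(1-3\eta)V_i,\qquad S_{i'}\ge V_{i'}-3\eta V_i .$$

By the first two bounds and Lemma 5, $S_i$ is the maximum. Lemma 5 and the third bound then give

$$V_{i'}\le\big((1-10\eta)(1+2\eta)+3\eta\big)V_i\le(1-5\eta)V_i .$$

Hence $Y_l\le(1-\eta)Y_i$ for all $l\ne i$. Also $2^TY_i\ge2^T\eta/2\ge n^{1/10}$. By Lemma 1(a), the configuration after round $T+1$ is therefore regular a.a.s. By Lemma 6, color $i$ wins a.a.s.

(b) Note that $\eta y=o(1)$. By Lemma 4,

$$\mathbf P(U_l\ge y-0.2)\ge\tfrac12\mathbf P(V_l\ge y-0.1)\ge\tfrac12\mathbf P(S_l\ge y)-n^{-\omega(1)}.$$

By independence, the second term in (b) bounds the probability that $\max_lU_l<y-0.2$.

Outside this event and an event of probability $n^{-\omega(1)}$, the configuration after round $T+1$ is regular and $\max_lY_l\ge y-0.2$. By Lemma 6, up to a further probability $n^{-\omega(1)}$, color $i$ can then win only if $V_i\ge y-0.3$. Finally, Lemma 4 gives

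$$\mathbf P(V_i\ge y-0.3)\le2\,\mathbf P(U_i\ge y-0.4)\le2\,\mathbf P(S_i\ge y-1)+n^{-\omega(1)}.\qquad ∎$$

**Theorem 8 (Reduction).** *Let $c_2\le\sqrt n/\log^8n$. Let $S_1,\dots,S_k$ be independent, where $S_i$ is the sum of a $\mathrm{Poisson}(c_i^2/n)$ number of independent copies of $W$. The law of the winner is within total variation distance $o(1)$ of the law of $\arg\max_iS_i$. Here ties are broken by index, and "no color wins" corresponds to all $S_i$ being zero.*

*Proof.* If $\lambda_1\le n^{1/5}$, then $c_1=o(n)$ and a.a.s. $A_1\le K/2$. The claim follows from Lemmas 3 and 7(a), since no color wins when $\mathbf A=0$.

If $\lambda_1>n^{1/5}$, then a.a.s. $A_1\ge n^{1/5}/2$. By Lemmas 1(a) and 3, a.a.s. the configuration after the first round is regular and every other color has size at most $L$. So color $1$ wins a.a.s., by Lemma 6. Also, a.a.s. $S_1\ge\lambda_1/2$ and $S_i\le L^2$ for all $i\ge2$, so $S_1$ is the maximum. ∎

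## 4 The law of the winner

### 4.1 Record values of the race

**Lemma 9 (Scales).** *As $s\to\infty$,*

$$\kappa(s):=\frac{\psi(s)\psi''(s)}{\psi'(s)^2}\to1.$$

*The functions in (3) are well defined and increasing. As $N\to\infty$,*

$$s(N)=\Theta\big(2^{\log^*N}\big),\qquad m(N)=\Theta\Big(\frac{\log N}{2^{\log^*N}}\Big),\qquad h(N)=\frac{\log N}{(\log\log N)^{1+o(1)}}.$$

*Moreover, $h(N)=o(\log N/\log\log N)$, and $\log N'\sim\log N$ implies $h(N')\sim h(N)$.*

*Proof.* Write (2) as $\psi(2s)=g(\psi(s))$, where $g(x)=x+e^x-1$. Differentiating twice gives

$$\kappa(2s)=\frac{gg''}{(g')^2}+\frac g{g'}\cdot\frac{\kappa(s)}{\psi(s)},$$

with $g,g',g''$ evaluated at $\psi(s)$. Since $\psi(s)\ge s$, both $gg''/(g')^2$ and $g/g'$ tend to $1$. So $\kappa(2s)\le2+\kappa(s)/2$ for large $s$. By continuity, $\kappa$ is bounded for large $s$. The same formula then gives $\kappa\to1$.

For $x\ge1$ we have $g(x)\ge e^x$ and $g(x)+1\le e^{x+1}$. Hence $\log^*\psi(2^t)=t+O(1)$, that is,

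$$s=\Theta\big(2^{\log^*\psi(s)}\big).\tag{8}$$

Let $E(s)=s\psi'(s)/\psi(s)$, which is at least $1$ by convexity. Differentiating (2) once gives

$$E(2s)\sim E(s)\,\psi(s)\sim E(s)\log\psi(2s).$$

Thus $E(s)\to\infty$, and then $E(s)/\log\psi(s)\to\infty$.

Since $\kappa=d\log\psi'/d\log\psi$, we have $\psi'=\psi^{1+o(1)}$. With (8), this gives $E(s)=\psi(s)^{o(1)}$. Inserting this in the last display yields $E(s)=(\log\psi(s))^{1+o(1)}$.

The function $J=s\psi'-\psi=(E-1)\psi$ has derivative $s\psi''>0$ and increases from $0$ to $\infty$. So (3) defines increasing functions. At $s=s(N)$ we obtain

$$\log N=h(\log h)^{1+o(1)},\qquad \log N=\omega(h\log h),\qquad sm=\log N+h\sim\log N .$$

Together with (8), these give the stated orders. The last claim holds because $d\log J/d\log\psi=\kappa E/(E-1)\to1$. ∎

The next lemma says that $a$ seeds make a record about $a^{h}$ times more likely than one seed does.

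**Lemma 10 (Value of extra seeds).** *Let $N\to\infty$, and let $s,h,m$ be as in (3). Let $y=m+wh/s$ with $w$ bounded. For every fixed integer $a\ge1$,*

$$\mathbf P(W^{(a)}\ge y)=N^{-1}\exp\big(h(\log a-w+o(1))\big).\tag{9}$$

*For every fixed $\zeta>0$ and all large $N$, simultaneously for all $a\ge1$,*

$$\mathbf P(W^{(a)}\ge y)\le N^{-1}\exp\big(h(\log a-w+\zeta a)\big).\tag{10}$$

*Proof.* By Lemma 9, $y\sim m$. Fix $a$, and define $\theta$ by $a\psi'(\theta)=y+2m/\sqrt h$. Then $\theta\to\infty$ and $\log\psi'(s)-\log\psi'(\theta)=\log a+o(1)$.

As $\kappa\to1$, also $\log\psi(s)-\log\psi(\theta)=\log a+o(1)$. For the same reason, $\psi'/\psi\sim m/h$ throughout the interval between $\theta$ and $s$. Therefore

$$a\psi(\theta)\sim h,\qquad s-\theta=(\log a+o(1))\frac hm,\qquad a\psi''(\theta)\sim\frac{m^2}h .$$

Since $sy=\log N+h+wh$, it follows that

$$a\psi(\theta)-\theta y=-\log N+h(\log a-w+o(1)).\tag{11}$$

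Markov's inequality for $e^{\theta W^{(a)}}$ gives the upper bound in (9).

For the lower bound, tilt the law of $W^{(a)}$ by the density $e^{\theta x-a\psi(\theta)}$. The tilted law has mean $y+2m/\sqrt h$ and variance $(1+o(1))m^2/h$. By Chebyshev's inequality, it gives mass at least $1/2$ to $[y,\,y+4m/\sqrt h]$. Hence

$$\mathbf P(W^{(a)}\ge y)\ge\tfrac12\exp\big(a\psi(\theta)-\theta y-4\theta m/\sqrt h\big).$$

Here $\theta m/\sqrt h=O(\log N/\sqrt h)=o(h)$, which proves (9).

For (10), let $b=\lceil2/\zeta\rceil$. The cases $a<b$ follow from (9). For $a\ge b$, apply Markov's inequality with the value of $\theta$ chosen for $b$. By (11) and $b\psi(\theta)\sim h$, for large $N$ the exponent is at most $-\log N+h(\log b-w+2a/b)$. ∎

### 4.2 The square law and the staircase

Return to $N=\sum_i\lambda_i$, and let $s,h,m$ be given by (3). Define

$$u'=\frac{\log(1/\lambda_1)}{h},\qquad f(a)=\log a-(a-1)u'.$$

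In units of $h$, the term $\log a$ is the benefit of having $a$ seeds, and $(a-1)u'$ is the cost of getting them.

**Lemma 11 (Dominant number of seeds).** *Fix $j\ge1$ and $\varepsilon>0$, and put $F=\sum_l\lambda_l^j/j!$. Suppose that $c_1\le\sqrt n/L^8$, that $N\to\infty$, and that*

$$f(a)\le f(j)-\varepsilon|a-j|\ \text{ for all integers }a\ge1,\qquad F=N\lambda_1^{j-1}e^{o(h)}.\tag{12}$$

*Then $\sum_l\mathbf P(A_l=j)\sim F$, and for every color $i$,*

$$\mathbf P(i\text{ wins})=(1+o(1))\,\frac{\mathbf P(A_i=j)}F+O\Big(e^{-\varepsilon h/2}\,\frac{\lambda_i}N\Big).$$

*Proof.* Taking $a=1$ in (12) shows that $0\le f(j)\le\log j$. So $\lambda_1^{j-1}\ge j^{-h}$, and $F=N^{1-o(1)}$.

We have $\mathbf P(A_l=j)\sim\lambda_l^j/j!$ if $j=1$ or $c_l\ge n^{1/4}$. For $j\ge2$, the remaining colors contribute at most $N/\sqrt n\le1$ to $F$. With (6), this proves the first claim.

*A bound for typical seed vectors.* Let $B$ be the number of colors with exactly $j$ seeds. Call a seed vector *typical* if $\sum_la_l\le K$ and $B\ge F/2$. Recall that $A_i\le c_1\le K/L$. By the Chernoff bound, given any value of $A_i$, the vector $\mathbf A$ is typical with probability $1-N^{-\omega(1)}$.

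Put $\zeta=\varepsilon/(6(j+1))$ and $y=m+(f(j)-\zeta)h/s$. By Lemma 9, $y\in[2,L]$. For a typical vector, (9) and (12) give

$$\sum_l\mathbf P(S_l\ge y)\ge\tfrac F2\,\mathbf P(W^{(j)}\ge y)=e^{(\zeta+o(1))h}=\omega(\log N).$$

So the last two terms in Lemma 7(b) are $N^{-\omega(1)}$. Replacing $y$ by $y-1$ changes $w$ by $s/h=o(1)$. Hence Lemma 7(b) and (10) give, for typical $\mathbf a$ with $a_i\ge1$,

$$\mathbf P(i\text{ wins}\mid\mathbf A=\mathbf a)\le\tfrac12\beta(a_i),\qquad\beta(a):=N^{-1}e^{h(\log a-f(j)+3\zeta a)}.\tag{13}$$

The terms $N^{-\omega(1)}$ are absorbed because $\beta(a)\ge N^{-1-o(1)}$. For the same reason, $\mathbf P(i\text{ wins}\mid A_i=a)\le\beta(a)$.

*Winning with a number of seeds other than $j$.* For $a\ne j$ we have $a\le(j+1)|a-j|$, so $3\zeta a\le\varepsilon|a-j|/2$. By (6), $\mathbf P(A_i=a)\le\lambda_i\lambda_1^{a-1}$. Therefore

$$\sum_{a\ne0,j}\mathbf P(A_i=a)\,\beta(a)\le\frac{\lambda_i}N\sum_{a\ne0,j}e^{h(f(a)-f(j)+3\zeta a)}\le3e^{-\varepsilon h/2}\,\frac{\lambda_i}N.\tag{14}$$

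This is the error term of the lemma.

*Winning with $j$ seeds.* Let $p(\mathbf a)$ be the probability, given $\mathbf A=\mathbf a$, that some color with exactly $j$ seeds wins. The dynamics treats these $B$ colors symmetrically, so

$$\mathbf P(i\text{ wins}\mid A_i=j)=\mathbf E\big[\,p(\mathbf A)/B\mid A_i=j\,\big].\tag{15}$$

By Lemma 15 applied to $B-1$, this is at most $(1+o(1))/F$.

For the lower bound, let $\mathbf a$ be typical with all entries at most $L$. Given $A_i=j$, the seed vector has these properties a.a.s. By Lemma 7(a), some color then wins a.a.s. So (13) gives

$$1-p(\mathbf a)\le o(1)+\sum_{l:\ a_l\ne0,j}\beta(a_l).$$

By independence and (14), the last sum has mean at most $3e^{-\varepsilon h/2}$ given $A_i=j$. Thus $p(\mathbf A)\to1$ in conditional probability. By Chebyshev's inequality, $B/F\to1$ as well. So (15) is at least $(1-o(1))/F$. ∎

**Theorem 12 (Square law).** *Fix $\varepsilon>0$, and let $u\ge\log2+\varepsilon$. This holds in particular if $c_1\le n^{1/2-1/\log\log n}$. Then, for every color $i$,*

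$$\mathbf P(i\text{ wins})=(1+o(1))\,(1-e^{-N})\,\frac{c_i^2}{\sum_lc_l^2}.$$

*Given that some color wins, the plurality wins with probability $(1+o(1))/\mathsf{md}(\mathbf c)$.*

*Proof.* Lemma 9 gives the sufficient condition on $c_1$. It also shows that $c_1\le\sqrt n/L^8$ whenever $u$ is at least a positive constant. By passing to subsequences, we may assume that either $N\to\infty$ or $N$ is bounded.

Let $N\to\infty$. As $N\le\sqrt n$, we have $h\le h_n$ and so $u'\ge u$. Hence $f(a+1)-f(a)\le\log2-u'\le-\varepsilon$ for all $a\ge1$. Lemma 11 with $j=1$ and $F=N$ gives $\mathbf P(i\text{ wins})\sim\lambda_i/N$, as required.

Let $N$ be bounded. We have $\mathbf P(A_i=1)\sim\lambda_i$ and $\mathbf P(A_i\ge2)=o(\lambda_i)$. Condition on $A_i=1$. A.a.s. no color has two or more seeds, since $\sum_l\lambda_l^2\le\lambda_1N=o(1)$. By Lemma 3, the number of other seeds is within total variation distance $o(1)$ of $\mathrm{Poisson}(N)$. By Lemma 7(a) and symmetry,

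$$\mathbf P(i\text{ wins}\mid A_i=1)=\mathbf E\frac1{1+\mathrm{Poisson}(N)}+o(1)\sim\frac{1-e^{-N}}N .\qquad ∎$$

**Theorem 13 (Staircase).** *Fix $j\ge2$ and $\varepsilon>0$. Suppose that*

$$\log\frac{j+1}j+\varepsilon\le u\le\log\frac j{j-1}-\varepsilon\qquad\text{and}\qquad\mathsf{md}(\mathbf c)\ge R(\mathbf c)\,e^{-o(h_n)}.$$

*Then the law of the winner is within total variation distance $o(1)$ of*

$$\pi_i=c_i^{2j}\Big/\sum_lc_l^{2j}.$$

*Moreover, $\mathbf P(i\text{ wins})\sim\pi_i$ for every color with $c_i\ge c_1e^{-o(h_n)}$, including the plurality.*

*Proof.* As before, $c_1\le\sqrt n/L^8$. We have $N=c_1\mathsf{md}/R=n^{1/2-o(1)}$. By Lemma 9, $h\sim h_n$, and so $u'=u+o(1)$.

The increment $f(a+1)-f(a)=\log(1+1/a)-u'$ is at least $\varepsilon/2$ for $a<j$, and at most $-\varepsilon/2$ for $a\ge j$. This gives the first condition in (12), with $\varepsilon/2$ in place of $\varepsilon$.

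For the second condition, Jensen's inequality with weights $c_l/n$ gives

$$N\lambda_1^{j-1}\ge\sum_l\lambda_l^j=n^{1-j}\sum_l\frac{c_l}n\,c_l^{2j-1}\ge n^{1-j}N^{2j-1}=N\lambda_1^{j-1}\Big(\frac{\mathsf{md}}R\Big)^{2j-2}.$$

So Lemma 11 applies. By (6), the numbers $\mathbf P(A_i=j)/F$ are at most $\pi_i$, and they sum to $1-o(1)$. The error terms of Lemma 11 sum to $o(1)$. This proves the total variation bound.

If $c_i\ge c_1e^{-o(h_n)}$, then $\mathbf P(A_i=j)/F\sim\pi_i$. Also $\pi_i\ge(\lambda_i/\lambda_1)^{j-1}\lambda_i/N=e^{-o(h)}\lambda_i/N$. So the error term is $o(\pi_i)$. ∎

**Remark.** We always have $\mathsf{md}/R\ge c_k/c_1$. So if $c_k\ge c_1/\mathrm{polylog}(n)$, the condition on $\mathsf{md}$ holds and the multiplicative estimate applies to every color. The case $j=2$ shows that $\log2$ cannot be lowered in Theorem 12.

### 4.3 The smallest winning plurality

We now keep the rivals small and allow the plurality to have any size.

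**Theorem 14 (Threshold).** *Fix $\varepsilon>0$. Suppose that $c_2\le\sqrt n/\log^8n$ and that $N'=\sum_{i\ge2}c_i^2/n\to\infty$. Let*

$$m=m(N')=\Theta\big(\log N'/2^{\log^*N'}\big).$$

(a) *If $c_1^2\le(1-\varepsilon)nm$, then a.a.s. the plurality loses.*

(b) *If $c_1^2\ge(2+\varepsilon)nm$, then a.a.s. the plurality wins.*

(c) *If $c_2\le\sqrt n\,e^{-\varepsilon h_n}$, then $c_1^2\ge(1+\varepsilon)nm$ suffices in (b).*

*Proof.* We use the variables $S_i$ of Theorem 8, and write $s=s(N')$ and $h=h(N')$. The variable $S_1$ has mean $\lambda_1$ and variance $\frac32\lambda_1$, and $m\to\infty$. By Chebyshev's inequality, it suffices to locate $S^*=\max_{i\ge2}S_i$. Recall that $h/s=o(m)$.

(a) Let $y=m-h/s$. By (9),

$$\sum_{i\ge2}\mathbf P(S_i\ge y)\ge\sum_{i\ge2}\frac{\lambda_i}2\,\mathbf P(W\ge y)=e^{(1+o(1))h}\to\infty .$$

By independence, a.a.s. $S^*\ge y=(1-o(1))m$.

(b) Let $\varphi=e^{\psi(s/2)}$. By (2), $\varphi\le h+1$. For $y=2m+2$, Markov's inequality and (3) give

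$$\sum_{i\ge2}\mathbf P(S_i\ge y)\le\sum_{i\ge2}\sum_{a\ge1}\frac{\lambda_i^a\varphi^a}{a!}\,e^{-sy/2}\le N'e^{h+1-sm-s}=e^{1-s}\to0 .$$

So a.a.s. $S^*\le2m+2$.

(c) Now $\lambda_2\le e^{-2\varepsilon h}$, since $h\le h_n$. Let $w=1+\sup_{a\ge1}(\log a-\varepsilon a+2\varepsilon)$, which is a constant, and let $y=m+wh/s$. By (10) with $\zeta=\varepsilon$,

$$\sum_{i\ge2}\mathbf P(S_i\ge y)\le\sum_{a\ge1}\frac1{a!}\,e^{h(\log a-w+\varepsilon a-2\varepsilon(a-1))}\le e^{1-h}\to0 .$$

So a.a.s. $S^*\le(1+o(1))m$. ∎

Suppose that all rivals have sizes between $n^\varepsilon$ and $n^{1/2-\varepsilon}$. If $c_1>n/2$, Theorem 8 shows that the plurality wins a.a.s. Otherwise $n^\varepsilon/2\le N'\le\sqrt n$, and parts (a) and (c) give the sharp threshold

$$c^*=\sqrt{n\,m(N')}=\Theta\Big(\sqrt{n\log n/2^{\log^*n}}\Big).$$

## 5 Open Problems

Our reduction requires $c_2\le\sqrt n/\log^8n$, and we have not optimized the exponent $8$. When about $\sqrt n$ colors have size about $\sqrt n$, we expect the fluctuations of the second phase to affect the outcome. The law of the winner in that window remains open.

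Theorem 13 excludes the transition points $u=\log(1+1/j)$, where we expect a mixture of two consecutive power laws. It also gives no rate of convergence, and the scales involved suggest that convergence is slow.

Finally, it would be interesting to know whether some dynamics with a constant number of extra states obeys the square law for *all* initial configurations.

## References

[1] T. Amir, J. Aspnes, P. Berenbrink, F. Biermeier, C. Hahn, D. Kaaser, and J. Lazarsfeld. Fast convergence of $k$-opinion undecided state dynamics in the population protocol model. In *Proc. of ACM PODC*, 2023.

[2] D. Angluin, J. Aspnes, and D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing*, 21(2):87–102, 2008.

[3] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[4] F. Ball and P. Donnelly. Strong approximations for epidemic models. *Stochastic Process. Appl.*, 55:1–21, 1995.

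[5] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.

[6] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and R. Silvestri. Plurality consensus in the gossip model. In *Proc. of ACM-SIAM SODA*, 2015. arXiv:1407.2565.

[7] J. Becker and K. Panagiotou. Limit laws for consensus protocols on the complete graph. arXiv:2605.19131, 2026.

[8] A. Clementi, M. Ghaffari, L. Gualà, E. Natale, F. Pasquale, and G. Scornavacca. A tight analysis of the parallel undecided-state dynamics with two colors. In *Proc. of MFCS*, 2018.

[9] C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu, and T. Shiraga. Undecided state dynamics with many opinions. arXiv:2603.02636, 2026.

[10] M. Deijfen and R. van der Hofstad. The winner takes it all. *Ann. Appl. Probab.*, 26(4), 2016.

[11] A. Frieze and A. Raut. The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410, 2024.

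[12] K. Garapaty, D. Lokshtanov, H. Maji, and A. Pothen. The chromatic number of squares of random graphs. *J. Combinatorics*, 14:507–537, 2023.

[13] M. Ghaffari and J. Lengler. Nearly-tight analysis for 2-choice and 3-majority consensus dynamics. In *Proc. of ACM PODC*, 2018.

[14] T. E. Harris. Branching processes. *Ann. Math. Statist.*, 19:474–494, 1948.

[15] Y. Hassin and D. Peleg. Distributed probabilistic polling and applications to proportionate agreement. *Inform. and Comput.*, 171(2):248–268, 2001.

[16] E. Perron, D. Vasudevan, and M. Vojnović. Using three states for binary consensus on complete graphs. In *Proc. of IEEE INFOCOM*, 2009.

[17] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

## A Appendix

Besides the usual Chernoff and Hoeffding bounds, we use two classical facts.

**Fact A** (Poisson approximation [5]). *The total variation distance between $\mathrm{Bin}(c,p)$ and $\mathrm{Poisson}(cp)$ is at most $p\min\{1,cp\}$.*

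**Fact B** (Cramér's theorem [17, Ch. VIII], with the central limit theorem for $w<0$). *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $0$, variance $1$, and a moment generating function that is finite near $0$. Let $\bar\Phi$ be the standard Gaussian tail, and let $w_a=o(a^{1/6})$. As $a\to\infty$, uniformly for $w\le w_a$,*

$$\mathbf P(\xi_1+\dots+\xi_a\ge w\sqrt a)\sim\bar\Phi(w).$$

*The same holds with a strict inequality.*

The following moment bounds are standard. We include the proof for completeness.

**Lemma 15.** *Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$, and let $p\ge1$ be an integer. Then $\|Y\|_p\le\mu+p$. If $\mu>0$, then also $\mathbf E(Y+p)^{-p}\le\mu^{-p}$.*

*Proof.* The first bound is clear for $p=1$. For $p\ge2$, write $Y=\sum_vI_v$. By induction on $p$,

$$\mathbf EY^p=\sum_v\mathbf EI_v\cdot\mathbf E(1+Y-I_v)^{p-1}\le\mu\,(1+\|Y\|_{p-1})^{p-1}\le(\mu+p)^p .$$

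For the second bound, the beta integral gives

$$(Y+p)^{-p}\le\frac{Y!}{(Y+p)!}=\int_0^1(1-x)^Y\frac{x^{p-1}}{(p-1)!}\,dx .$$

Take expectations, use $\mathbf E(1-x)^Y\le e^{-\mu x}$, and extend the integral to $[0,\infty)$. ∎
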